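\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mZ}{\mathcal{Z}_n}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pl}{\operatorname{Pl}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lo}{\underline{\psi}}
\newcommand{\up}{\overline{\psi}}

\begin{document}

\title{Extended Fiducial Inference in Proportional Dimensions:\\
A Wilks Theorem and an Arcsine Rule for Gaussian Covariates}
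\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fisher sought a way to express uncertainty about parameters without a prior. Extended fiducial inference (EFI) aims to dispense with reference distributions as well, and Liang, Kim and Sun conjectured that it is valid whenever the dimension $p$ is small relative to the sample size $n$. We show that, with Gaussian latent errors, fiducial tests can remain valid even when $p$ is proportional to $n$, where the likelihood ratio test fails.

Our first result covers probit, ordinal and transformation models. Suppose that a fixed number of tested covariates follow a Gaussian linear model given the other covariates, which are arbitrary. Under the null hypothesis, the fiducial plausibility ratio has mean exactly one, and it obeys Wilks' theorem as soon as the norm of the mean imputed error diverges.

Our second result concerns the probit equation under a Gaussian design, with $p/n$ below the separability threshold and a possibly misspecified link. The fiducial output for a null contrast is asymptotically an interval with a normal midpoint and an independent Rayleigh half-length. Consequently, every inverse function is calibrated if $p/n\to0$, whereas every single inverse function rejects too often, on average over the null coefficients, if $p/n\to\kappa>0$. Drawing from the arcsine law on the interval of each contrast gives asymptotically exact tests in both regimes, with no correction factor to estimate. The results concern hypotheses $c^T\theta=0$, which include ratios of coefficients but not the overall scale of $\theta$.
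\end{abstract}

\section{Introduction}

Regression models whose dimension is a sizable fraction of the sample size are now routine, and the classical tools for testing a coefficient are unreliable for them. In logistic and probit regression with $p/n\to\kappa>0$, the likelihood ratio statistic converges to an inflated chi-squared law \cite{SCC,SC}. The inflation can be corrected, but only after a model-specific limit theory has been derived and its constants have been estimated.

The extended fiducial inference of Liang, Kim and Sun \cite{LKS} was proposed to make such derivations unnecessary. It imputes the random errors that produced the data, maps them to parameter values through an inverse function, and reads tests off the resulting sample. Section 7 of \cite{LKS} conjectures that $p/n\to0$ is enough for validity. The conjecture leads to a larger question. If fiducial inference is automatic, can it also make the high-dimensional correction that the likelihood misses?

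We show that it can, for a class of models that contains binary regression with Gaussian covariates. There are three contributions.
\begin{itemize}
\item {\it A Wilks theorem without a dimension condition.} Suppose that the latent errors are Gaussian, that the errors compatible with the null hypothesis form a convex cone, and that the tested covariates follow a Gaussian linear model given the others. Then the log-plausibility has the quadratic expansion of a correctly specified likelihood, with an explicit remainder of order $1/|m|$. Here $m$ is the mean imputed error under the null. Neither $n$ nor the number of nuisance parameters enters the bound (Theorem \ref{thm:wilks}).

\item {\it The fiducial law in proportional dimensions.} For the probit equation under a Gaussian design, at all aspect ratios below the separability threshold, we determine the joint limit law of the lower and upper fiducial values of a null contrast. It depends on one observable number, which tends to zero if and only if $p/n\to0$ (Theorem \ref{thm:law}).

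\item {\it The correct choice of inverse function.} In the same setting, the conjecture of \cite{LKS} is true for null contrasts, and it is sharp if one inverse function must serve all coefficients. The restriction $p/n\to0$ disappears when each contrast is drawn from the arcsine law between its lower and upper values (Corollaries \ref{cor:small}--\ref{cor:arcsine}).
\end{itemize}

Section 2 sets the fiducial treatment of nuisance parameters beside its competitors and reviews earlier work. Section 3 proves the Wilks theorem. Section 4 presents the limit law and its consequences, and Section 5 discusses the scope of the results. The proofs for Section 4 are in the supplement.

\section{Likelihood and Fiducial Elimination of Nuisance Parameters}

Consider the data generating equation
\begin{equation}\label{eq:dge}
Y=f(X,\;Wb+Z,\;\eta),\qquad Z\sim N(0,I_n).
\end{equation}
The matrix $W\in\R^{n\times d}$ holds the covariates under test, $b\in\R^d$ is their coefficient, $X$ holds the other covariates, and $\eta$ is a nuisance parameter of any dimension. The null hypothesis is $b=0$. We write $\gamma$ for the law of $Z$, $\Phi$ for the standard normal distribution function, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $v_-=\max(-v,0)$ entrywise.

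\paragraph{Frequentist Methods}
The profile likelihood maximizes the probability of the data over $\eta$. Wilks' theorem requires that its curvature match the variance of its slope. The match breaks down when $\eta$ has of the order of $n$ components.

\paragraph{Bayesian Methods}
The marginal likelihood averages the same probability over a prior for $\eta$. In proportional dimensions the prior affects the answer at first order, so calibration depends on how it is chosen; see, e.g., \cite{Clarte}.

\paragraph{Extended Fiducial Inference}
The zero-energy set $\mZ$ consists of the errors $z$ for which some $(b,\eta)$ solves \eqref{eq:dge}. When $\gamma(\mZ)>0$, EFI imputes the errors from the conditional law $P^*=\gamma(\cdot\mid\mZ)$ \cite[Theorem 3.1]{LKS}. Let $\mC$ be the set of $v$ such that $Y=f(X,v,\eta)$ for some $\eta$. Then $\mZ=\mC+\col(W)$. The probability that an imputed error is compatible with a given $b$ is
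\begin{equation}\label{eq:pl}
\Pl(b)=P^*(z+Wb\in\mC)=\gamma(\mC-Wb)/\gamma(\mZ),
\end{equation}
which is Dempster's plausibility of $b$ \cite{Dempster}. Thus the nuisance parameter is eliminated by taking a union of events, one event for each $\eta$.

\paragraph{Related Works}
Three lines of work are closest to ours.

\vspace{2mm}\noindent
{\it Fiducial asymptotics.} The coverage theory of generalized fiducial inference is mainly for fixed dimension \cite{Hannig09,Hannig13}, with high-dimensional results for sparse linear models \cite{LHL}. Martin and Patel \cite{MP} obtain finite-sample guarantees for discrete models by approximating possibility measures. The arcsine law is one of the selection rules considered by Hannig \cite{Hannig09}, who observed that it reproduces the Jeffreys posterior in the binomial model. We know of no earlier limit theory for fiducial binary regression with $p$ proportional to $n$.

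\vspace{2mm}\noindent
{\it Likelihood in high dimensions.} Cand\`es and Sur \cite{CS} located the separability threshold for Gaussian designs. Below it, the rescaled chi-squared limit is established in \cite{SCC,SC,ZSC}. Bellec \cite{Bellec} gives data-driven adjustments for unknown links, and Sterzinger \cite{Sterzinger} studies adjusted inference for a penalized likelihood. Chardon, Pathak and Zhivotovskiy \cite{CPZ} determine when Wilks' approximation holds for the full parameter vector.

\vspace{2mm}\noindent
{\it Conditional randomization.} Under the null, a Gaussian covariate has an exactly normal inner product with any residual computed without it. This underlies the tests in \cite{CFJL,LKJR}, and our statistic $\xi$ below is of that kind. Valid tests in proportional dimensions are therefore not new. What we prove is that the fiducial calculation arrives at one, correctly scaled, without being given the law of the covariates.

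\section{A Wilks Theorem for Extended Fiducial Inference}

\subsection{Conic Data Generating Equations}

\begin{assumption}\label{ass:cone}
Up to its boundary, $\mC=\mC(Y,X)$ is a closed convex cone with nonempty interior.
\end{assumption}

For probit regression, $y_i=\sign(x_i^T\eta+w_i^Tb+z_i)$ and
\[
\mC=\{v:\ \text{for some }\eta,\ y_i(v_i+x_i^T\eta)\ge0\text{ for all }i\}.
\]
In ordinal probit and transformation models, the sign is replaced by an unknown nondecreasing function. The constraints become $v_i+x_i^T\eta\le v_j+x_j^T\eta$ whenever $y_i<y_j$, and $\mC$ is again a convex cone. It remains one if unknown monotone or convex functions of the covariates are added to $x_i^T\eta$.

\begin{assumption}\label{ass:null}
$W=M+\Xi\,\Omega^{1/2}$, where $\Xi$ has independent $N(0,1)$ entries and is independent of $(Y,X)$, the matrix $\Omega$ is positive definite and nonrandom, and the columns of $M$ lie in $\mC\cap(-\mC)$.
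\end{assumption}

In the examples above, this holds if the $w_i$ are independent $N(L^Tx_i,\Omega)$ given $X$, for unknown $L$ and $\Omega$, and $Y$ is independent of $W$ given $X$. The law of $(Y,X)$ is unrestricted, so \eqref{eq:dge} is only a working model.

Let $\gamma_\mC=\gamma(\cdot\mid\mC)$ be the law of the errors imputed under the null, and put
\[
m=\int z\,d\gamma_\mC(z),\qquad \xi=\Xi^Tm/|m| .
\]
We have $m\neq0$ unless $\mC=\R^n$. In that case the data carry no information about $b$, and we exclude it. Given $(Y,X)$, the vector $\xi$ is exactly $N(0,I_d)$. Since $\mC$ is a cone, $|z|^2\sim\chi^2_n$ under $\gamma_\mC$, and so $|m|^2\le n$.

\begin{theorem}\label{thm:wilks}
Suppose Assumptions \ref{ass:cone}--\ref{ass:null} hold, and let expectations be conditional on $(Y,X)$.
\begin{itemize}
\item[(i)] $\E\{\Pl(b)/\Pl(0)\}=1$ for every $b$.
\item[(ii)] With $h=|m|\,\Omega^{1/2}b$,
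\[
\log\frac{\Pl(b)}{\Pl(0)}=h^T\xi-\frac12\big(|h|+\varepsilon(h)\big)^2,
\qquad \{\E\,\varepsilon(h)^2\}^{1/2}\le\frac{2(|h|+|h|^2)}{|m|}.
\]
\item[(iii)] If $d$ is fixed and $|m|\to\infty$ in probability, then $\log\{\Pl(b)/\Pl(0)\}=h^T\xi-|h|^2/2+o_P(1)$ uniformly on bounded sets of $h$, and
\[
2\log\frac{\sup_b\Pl(b)}{\Pl(0)}=|\xi|^2+o_P(1)\ \Rightarrow\ \chi^2_d .
\]
\item[(iv)] $|m|^2\ge\frac12\int\dist(z,\mC)^2\,d\gamma(z)$.
\end{itemize}
\end{theorem}

By (iv), the condition in (iii) holds whenever the null model is far from being able to fit the data with a typical error vector.

\begin{proof}
Define
\[
\Lambda(v)=\log\frac{\gamma(\mC-v)}{\gamma(\mC)}=\log\int e^{v^Tz}d\gamma_\mC(z)-\frac{|v|^2}2,
\qquad D(v)=m^Tv-\Lambda(v).
\]
The function $\Lambda$ is concave by Pr\'ekopa's theorem \cite{Prekopa}. Its second expression gives $\nabla\Lambda(0)=m$ and $\nabla^2\Lambda\succeq-I$. Hence
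\begin{equation}\label{eq:D}
D\ge0,\qquad 0\preceq\nabla^2D\preceq I,\qquad \int e^{v^T(z-m)}d\gamma_\mC(z)\le e^{|v|^2/2}.
\end{equation}
From $0\le D(v-\nabla D(v))\le D(v)-|\nabla D(v)|^2/2$ we get $|\nabla D|^2\le2D$. Thus $N=\sqrt{2D}$ is $1$-Lipschitz.

Fix $b\ne0$, and put $t=|h|/|m|$ and $g=\Xi h/|h|\sim N(0,I_n)$. Translation by $Mb$ preserves $\mC$, so
\[
\log\{\Pl(b)/\Pl(0)\}=\Lambda(tg)=h^T\xi-N(tg)^2/2 .
\]
The vector $Z+tg$ has the law of $\sqrt{1+t^2}\,Z$, and $\mC$ is a cone. Therefore $\E\gamma(\mC-tg)=\gamma(\mC)$, which is (i).

For (ii), write (i) as $\E\exp\{t\,m^Tg-N(tg)^2/2\}=1$ and shift $g$ by $tm$. This gives
\begin{equation}\label{eq:shift}
\E e^{-V^2/2}=e^{-t^2|m|^2/2},\qquad V=N(tg+t^2m).
\end{equation}
The variable $V$ is a $t$-Lipschitz function of $g$. With $\bar V=\E V$, Gaussian concentration gives $\Var V\le t^2$ and $\E e^{-\ell(V-\bar V)}\le e^{\ell^2t^2/2}$. Jensen's inequality in \eqref{eq:shift} yields $t^2|m|^2\le\bar V^2+t^2$. In the other direction, the bound $V^2/2\ge\ell V-\ell^2/2$ with $\ell=\bar V/(1+t^2)$ yields $\bar V^2\le(1+t^2)t^2|m|^2$. Hence
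\[
-t\le\bar V-t|m|\le t^2|m| .
\]
Also $|N(tg)-V|\le t^2|m|$. So $\varepsilon(h)=N(tg)-t|m|$ has $L^2$ norm at most $2t+2t^2|m|$, which is (ii).

For (iii), the concave functions $h\mapsto\log\{\Pl(b)/\Pl(0)\}-h^T\xi$ converge pointwise in probability to $-|h|^2/2$. By the convexity lemma \cite{Pollard}, they converge uniformly on bounded sets. Since $\xi$ is tight, concavity places the maximizer of $\Pl$ in $\{|h-\xi|\le1\}$ with probability tending to one, and (iii) follows.

For (iv), Caffarelli's contraction theorem \cite{Caffarelli} provides a map $\mathcal T$ that pushes $\gamma$ to $\gamma_\mC$ and has a symmetric Jacobian with $0\preceq\nabla\mathcal T\preceq I$. We have $\E|\mathcal T(g)|^2=n$. Integration by parts and the Gaussian Poincar\'e inequality give
\[
\E\dist(g,\mC)^2\le\E|g-\mathcal T(g)|^2=2n-2\E\tr\nabla\mathcal T
\le2n-2\E\|\nabla\mathcal T\|_F^2\le2|m|^2. \qedhere
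\]
\end{proof}

\paragraph{Example 1}
Consider $n/2$ matched pairs with one intercept each, $y_{jl}=\sign(\eta_j+bw_{jl}+z_{jl})$ for $l=1,2$. For each of the $n_0$ discordant pairs, let $d_j$ be the covariate of the positive member minus that of the negative member. Then $\Pl(b)\propto\prod_j\Phi(bd_j/\sqrt2)$ and $|m|^2=2n_0/\pi$. The profile likelihood is $\prod_j\Phi(bd_j/2)^2$, so the likelihood ratio statistic is exactly twice the fiducial statistic. Under Assumption \ref{ass:null} with $n_0\to\infty$, their limits are $2\chi^2_1$ and $\chi^2_1$.

\subsection{Non-Gaussian Tested Covariates}

Normality of the tested covariate can be replaced by conditions on the observable vector $m$. This accommodates a randomized binary treatment in a model with an intercept.

\begin{proposition}\label{prop:univ}
Let $d=1$. Suppose Assumptions \ref{ass:cone}--\ref{ass:null} hold, except that the entries of $\Xi$ follow any fixed law with mean $0$, variance $1$ and finite fourth moment. If $n/|m|^3\to0$ and $\max_i|m_i|/|m|\to0$ in probability, then the conclusions of Theorem \ref{thm:wilks}(iii) hold.
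\end{proposition}

\begin{proof}
Lindeberg's theorem gives $\xi\Rightarrow N(0,1)$. It remains to show that $D(t\Xi)\to h^2/2$ in probability for $t=h/|m|$.

The derivative $-\partial_i^3D(v)$ is the third cumulant of $z_i$ under $N(v,I_n)$ conditioned on $\mC$. Concavity of $\Lambda$ makes this law sub-Gaussian about its mean, as in \eqref{eq:D}, so the derivative is bounded by a universal constant. Replace the entries of $\Xi$ by normal variables one at a time and use Theorem \ref{thm:wilks}(ii). This gives $\E D(t\Xi)=h^2/2+o(1)+O(n|t|^3)$.

Let $\Xi^{(i)}$ be $\Xi$ with its $i$th entry set to zero. By \eqref{eq:D},
\[
|D(t\Xi)-D(t\Xi^{(i)})|\le|t\Xi_i|\,|\partial_iD(t\Xi^{(i)})|+t^2\Xi_i^2/2,
\qquad |\partial_iD(t\Xi^{(i)})-\partial_iD(t\Xi)|\le|t\Xi_i| .
\]
The Efron--Stein inequality and $|\nabla D|^2\le2D$ now give $\Var D(t\Xi)\le8t^2\E D(t\Xi)+O(nt^4)\to0$.
\end{proof}

\section{The Extended Fiducial Distribution in Binary Regression}

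\subsection{The Limit Law of a Contrast}

EFI reports a distribution for the parameter, and this is a different object from the plausibility function. We now determine it for the probit equation $y_i=\sign(x_i^T\theta+z_i)$, where $x_i\in\R^p$ collects all covariates. An imputed error determines the polytope
\[
Q(z)=\{\theta:\ y_i(x_i^T\theta+z_i)\ge0\text{ for all }i\}.
\]
As $Q(z)$ is not a single point, we use the term \emph{inverse function} for any measurable selection $G(Y,X,z)\in Q(z)$. The extended fiducial distribution (EFD) is the law of $G$ under $P^*$.

\begin{assumption}\label{ass:design}
The observations are i.i.d. After an invertible linear change of coordinates, $x_i=(s_i,g_i)\in\R^r\times\R^k$, with $r$ fixed and $k=p-r\ge1$, and the following hold.
\begin{itemize}
\item[(i)] $g_i\sim N(0,I_k)$ is independent of $(y_i,s_i)$.
\item[(ii)] The law of $(y_i,s_i)$ does not depend on $n$, and $\E|s_i|^2<\infty$. For all $\tau\neq0$, $P(s_i^T\tau=0)=0$ and $P(y_is_i^T\tau<0)>0$.
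\item[(iii)] $\limsup p/n<\kappa_*:=\inf_\tau\E(\zeta+y_is_i^T\tau)_-^2$, where $\zeta\sim N(0,1)$ is independent of $(y_i,s_i)$.
\end{itemize}
\end{assumption}

In these coordinates write $\theta=(\tau,\beta)$. A \emph{null contrast} is $\psi=c^T\beta$ for a nonrandom unit vector $c$. The analyst does not need to know the coordinates, because $Q(z)$ transforms with them.

\paragraph{Example 2}
Let $x_i$ consist of an intercept and a nondegenerate Gaussian vector with unknown mean and covariance. Let $P(y_i=1\mid x_i)=\pi(x_i^T\theta^*)$ for any fixed link $\pi:\R\to(0,1)$, where $x_i^T\theta^*$ has a fixed nondegenerate law. The vector $\theta^*$ may be dense. Conditions (i) and (ii) hold with $s_i=(1,x_i^T\theta^*)$. Up to scaling, the null contrasts are all linear combinations of the slopes that vanish at $\theta^*$. They include $\theta_1-(\theta_1^*/\theta_2^*)\theta_2$ for two slopes with $\theta_2^*\ne0$, so inverting the tests below gives confidence sets for ratios. For the logistic link, $\kappa_*$ is the threshold of \cite{CS}, above which the data are separable.

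\vspace{2mm}
Let $\lo(z)$ and $\up(z)$ be the minimum and maximum of $\psi$ over $Q(z)$. Each is the value of a linear program. Section 3 applies with $b=\psi$, $d=1$ and $\Omega=1$, and defines $m$, $\xi\sim N(0,1)$ and $\Pl(b)=P^*(\lo\le b\le\up)$. Put
\[
\rho_n=\sup_b\Pl(b)\in(0,1].
\]

\begin{theorem}\label{thm:law}
Suppose Assumption \ref{ass:design} holds and $\psi$ is a null contrast. Let $\zeta\sim N(0,1)$, and let $R$ be Rayleigh, that is, $P(R>x)=e^{-x^2/2}$. Take them independent of each other and of the data. Conditionally on the data, the bounded Lipschitz distance between the law of $(|m|\lo,\ |m|\up)$ under $P^*$ and the law of
\begin{equation}\label{eq:limit}
\Big(\xi+\sqrt{1-\rho_n^2}\,\zeta-\rho_nR,\ \ \xi+\sqrt{1-\rho_n^2}\,\zeta+\rho_nR\Big)
\end{equation}
tends to zero in probability. Moreover, $|m|$ is of exact order $\sqrt n$ in probability, and $\xi$ and $\rho_n$ are independent in every subsequential limit. If $p/n\to0$, then $\rho_n\to0$ in probability. If $\liminf p/n>0$, then $1/\rho_n=O_P(1)$.
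\end{theorem}

\subsection{On the Choice of the Inverse Function}

For a rule that selects $\tilde\psi\in[\lo,\up]$, let $C_n=P^*(\tilde\psi\le0)$. The level-$\alpha$ fiducial test rejects when $C_n\notin[\alpha/2,1-\alpha/2]$. We call the rule \emph{calibrated} if $C_n$ converges in law to the uniform distribution on $(0,1)$.

\subsubsection{Case (a): $p/n\to0$}

\begin{corollary}\label{cor:small}
Suppose Assumption \ref{ass:design} holds and $p/n\to0$. For every inverse function and every null contrast, $C_n=\Phi(-\xi)+o_P(1)$. Hence the EFD is calibrated.
\end{corollary}

\subsubsection{Case (b): $p/n\to\kappa>0$}

\begin{corollary}\label{cor:single}
Suppose Assumption \ref{ass:design} holds, $p/n\to\kappa>0$ and $\alpha\in(0,1)$. For every sequence of inverse functions,
\[
\liminf_{n\to\infty}\frac1k\sum_{j=1}^kP\big(\text{the level-$\alpha$ fiducial test rejects }\beta_j=0\big)>\alpha .
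\]
\end{corollary}

The reason is geometric. Any one point of $Q(z)$ lies near the midpoint of most of its coordinate intervals, and so loses the fraction $\rho_n^2$ of the variance. The lost part is carried by the lengths of the intervals. It is recovered by the following \emph{arcsine rule}, applied to each contrast of interest.
\begin{itemize}
\item[(a)] (Imputation) Draw $z$ from $P^*$.
\item[(b)] (Projection) Compute $\lo(z)$ and $\up(z)$.
\item[(c)] (Selection) Draw an independent $U$ uniform on $(0,1)$, put $V=\cos(\pi U)$, and return
\begin{equation}\label{eq:rule}
\tilde\psi=\tfrac12(\up+\lo)+\tfrac12(\up-\lo)V .
\end{equation}
\end{itemize}

\begin{corollary}\label{cor:arcsine}
Under Assumption \ref{ass:design}, for every null contrast, the arcsine rule makes the conditional law of $|m|\tilde\psi$ asymptotically $N(\xi,1)$. Thus $C_n=\Phi(-\xi)+o_P(1)$ and the rule is calibrated. If $p/n\to\kappa>0$, no other fixed law of $V$ on $[-1,1]$ in \eqref{eq:rule} gives this normal limit.
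\end{corollary}

\begin{remark}
The rule uses neither $p/n$, nor the signal strength, nor the covariance of the design, nor the true link. In particular, it is calibrated for the logistic data of \cite{SC}, although the errors are imputed from a Gaussian law.
\end{remark}

The test detects alternatives at the parametric rate.

\begin{proposition}\label{prop:power}
Let $P(y_i=1\mid x_i)=\pi(s_i^T\tau^*+h\,c^Tg_i/\sqrt n)$, where $\pi$ is the logistic or normal distribution function, and suppose Assumption \ref{ass:design} holds at $h=0$. There is $c_0>0$ such that, for every $h>0$ and $\alpha\in(0,1)$, the arcsine rule for $\psi=c^T\beta$ satisfies
\[
\liminf_{n\to\infty}P_h(C_n\le\alpha)\ge\Phi\big(\Phi^{-1}(\alpha)+c_0h\big).
\]
\end{proposition}

\section{Discussion}

Both main theorems rest on the fact that adding Gaussian noise to a centered Gaussian vector, with both isotropic, does not change its probability of falling in a cone. This gives the plausibility ratio the unit mean of a true likelihood ratio, however many nuisance parameters have been eliminated. Concavity turns that identity into Wilks' theorem. Rotation invariance then turns Wilks' theorem into the Rayleigh law.

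The results have definite limits. They concern null contrasts, and we make no claim about the scale of $\theta$. The working errors must be Gaussian, so the logistic energy function of \cite{LKS} is not covered, although logistic data are. We study the exact law $P^*$, and not its approximation by a neural network. Finally, we have not shown that $\rho_n$ converges when $p/n\to\kappa>0$, since calibration does not require it. Finding its limit, and extending the arcsine rule beyond Gaussian designs, are left open.

\newpage
\appendix
\noindent{\Large\bf Appendix: Supplement}
\setcounter{section}{0}
\renewcommand{\thesection}{\S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\vspace{3mm}
Section \ref{s:prelim} gives two lemmas. Sections \ref{s:zero} and \ref{s:pos} prove Theorem \ref{thm:law} in the two regimes, and Section \ref{s:cor} proves its consequences.

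\section{Preliminaries}\label{s:prelim}

{\bf Notation:} Put $u_i=y_iz_i$ and $a_i=y_ix_i$. These sign changes preserve $\gamma$, $|m|$ and $\xi$. The matrix with rows $a_i^T$ is $A=[S,\Gamma]$, where $\Gamma$ is an $n\times k$ standard Gaussian matrix independent of $S$. After a rotation of $\beta$ we have $\psi=\theta_p$, and we write $A=[A_0,w]$. Then
\[
Q(u)=\{\theta:u+A\theta\ge0\},\quad \mC=\R_+^n+\col(A_0),\quad \mZ=\mC+\R w,\quad \xi=w^Tm/|m| .
\]
Since $\Lambda$ is nondecreasing in each coordinate, $m\ge0$. Likewise the mean $m'$ of $P^*$ is nonnegative. Under $P^*$, $|u|^2\sim\chi_n^2$. A set in a subscript selects rows, and ``w.h.p.'' means with probability tending to one over the data. By passing to subsequences, we may assume $p/n\to\kappa\in[0,\kappa_*)$. Positive constants $c,C$ may depend on $\kappa$ and on the law of $(y_i,s_i)$.

\begin{lemma}\label{lem:design}
The following hold w.h.p.
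\begin{itemize}
\item[(i)] $\|A\|\le C\sqrt n$, and for every unit vector $\delta$ at least $cn$ indices satisfy $a_i^T\delta\le-c$.
\item[(ii)] $|\theta|\le C|u|/\sqrt n$ for all $u$ and all $\theta\in Q(u)$.
\item[(iii)] $|m|\ge c\sqrt n$ and $|m'|\ge c\sqrt n$.
\item[(iv)] Suppose $\kappa>0$, fix $\epsilon\in(0,\kappa/2)$, and let $j=\lfloor p-\epsilon n\rfloor$. For some $c_\epsilon>0$, every submatrix formed by $j$ rows of $A_0$ has smallest singular value at least $c_\epsilon\sqrt n$. Also, every unit vector $\lambda$ with $A_0^T\lambda=0$ has at least $j$ entries of modulus at least $c_\epsilon/\sqrt n$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The norm bound is standard. By Assumption \ref{ass:design}, the continuous function
$\{\E(y_is_i^T\tau+t\zeta)_-^2\}^{1/2}-t\sqrt\kappa$
is positive on the compact set $\{|\tau|^2+t^2=1,\ t\ge0\}$. Call its minimum $4c_1$. Gordon's min--max inequality \cite{Gordon} gives, for any fixed $v$ and $g\sim N(0,I_n)$,
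\[
\E\min_{|\beta|=t}|(v+\Gamma\beta)_-|\ge\E|(v+tg)_-|-t(\sqrt k+1).
\]
Fix $(\tau,t)$, condition on $S$, and apply this with $v=S\tau$ after deleting a set $I$ of at most $cn$ rows. The deletion lowers the right side by at most $\|S_I\|_F+\sqrt{|I|}$. By the law of large numbers and $\E|s_i|^2<\infty$, for small $c$ the right side is w.h.p.\ at least $3c_1\sqrt n$ for all $I$. The minimum is $1$-Lipschitz in $\Gamma$, so it falls below $2c_1\sqrt n$ with probability at most $e^{-c_1^2n/2}$.

For small $c$, this permits a union bound over $I$ and over a finite net of $(\tau,t)$. Thus w.h.p.\ $|(A_{I^c}\delta)_-|\ge c_1\sqrt n$ for all such $I$ and all unit $\delta$. Take $c<c_1$. If the set $I=\{i:a_i^T\delta\le-c\}$ had fewer than $cn$ elements, it would violate this bound.

(ii) For $\theta\in Q(u)$, part (i) gives $c^{3/2}\sqrt n\,|\theta|\le|(A\theta)_-|\le|u|$.

(iii) By (i), w.h.p.\ $\dist(w,\mC)=\min_\eta|(w+A_0\eta)_-|\ge c^{3/2}\sqrt n$. The vector $w$ is standard Gaussian and independent of $\mC$. Hence w.h.p.\ $\int\dist(z,\mC)^2d\gamma\ge c^3n/2$, and Theorem \ref{thm:wilks}(iv) applies. For $m'$, repeat the argument with one more Gaussian column.

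(iv) This is Kashin's volume argument \cite{Kashin}. For a set $J$ of $j$ rows and a fixed unit vector $\lambda$, the $k-1$ Gaussian columns of $A_0$ give $P(|A_{0,J}^T\lambda|\le2t\sqrt n)\le(Ct)^{k-1}$. A net of mesh $t/C$ has at most $(C'/t)^j$ points, and there are at most $2^n$ sets $J$. For large $n$, $k-1-j\ge\epsilon n/2$. So the probability that $\|A\|\le C\sqrt n$ and some smallest singular value is below $t\sqrt n$ is at most $(C'')^nt^{\epsilon n/2}$. This tends to zero for small $t$.

If $A_0^T\lambda=0$, let $J$ index the $j$ entries of $\lambda$ of largest modulus. Then
\[
t\sqrt n\,|\lambda_J|\le|A_{0,J}^T\lambda_J|=|A_{0,J^c}^T\lambda_{J^c}|\le Cn\min_{i\in J}|\lambda_i| .
\]
Since $|\lambda_J|^2\ge j/n$, the second claim follows.
\end{proof}

The next lemma is a form of the projection theorem of Sudakov and of Diaconis and Freedman \cite{DF}.

\begin{lemma}\label{lem:proj}
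Under a law $\mu_n$, let $\omega$ take values in a compact metric space, and let $V$ be a matrix with a fixed number of columns. Let $(\omega',V')$ be an independent copy. Suppose $V^TV-\Sigma_n\to0$ and $V^TV'\to0$ in probability, where the $\Sigma_n$ are bounded covariance matrices. Let $g$ and $g'$ be independent standard Gaussian vectors. Then, for every bounded uniformly continuous $F$,
\[
\mu_n\big[F(\omega,V^Tg)-\E_{g'}F(\omega,\Sigma_n^{1/2}g')\big]\to0\quad\text{in probability over }g .
\]
\end{lemma}

\begin{proof}
Write the square of the left side as an integral over two copies, and average over $g$ first. Given the copies, $(V^Tg,V'^Tg)$ is centered Gaussian with covariance $\operatorname{diag}(\Sigma_n,\Sigma_n)+o_P(1)$. The expected product of the two brackets is therefore $o_P(1)$. It is bounded, so the second moment tends to zero.
\end{proof}

\section{Proof of Theorem \ref{thm:law} when $\kappa=0$}\label{s:zero}

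We condition on $A_0$, so that $w$ remains standard Gaussian. The bounds from Lemma \ref{lem:design} used below involve only $A_0$. Let $\mP$ be the integral of the standard Gaussian density over the boundary of the polyhedral cone $\mC$. Let $\sigma$ be the corresponding probability measure, and let $\nu=\nu(u)$ be the inward unit normal.

The facets are cones, so $\nu^Tu=0$ and $|u|^2\sim\chi^2_{n-1}$ under $\sigma$. Each $\nu$ spans an extreme ray of $\{\lambda\ge0:A_0^T\lambda=0\}$. It is therefore nonnegative and has at most $p$ nonzero entries. For smooth $F$ of at most exponential growth together with its gradient, the divergence theorem gives
\begin{equation}\label{eq:div}
\mP\,\sigma[F\nu]=\gamma(\mC)\,\gamma_\mC[uF-\nabla F].
\end{equation}

\paragraph{Step 1: the normals are nearly orthogonal.}
Taking $F=1$ shows that $\sigma[\nu]$ is a positive multiple of $m$, and that $\mP\ge\gamma(\mC)|m|$. Hence
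\[
|\sigma[\nu]|=\sigma[\nu^Tm]/|m|\le\max_{|B|=p}|m_B|/|m| .
\]
For $u\in\mC$, choose $\eta(u)$ measurably with $u+A_0\eta(u)\ge0$. Under $\gamma_\mC$, given the other coordinates, $u_i$ is a standard normal variable truncated below at some $\ell_i\le-(A_0\eta(u))_i$. Its conditional mean is at most $1+\max(\ell_i,0)$. Lemma \ref{lem:design}(ii) then gives $|m_B|\le\sqrt p+C\|A_{0,B}\|$.

Since $p=o(n)$, we have $\max_{|B|=p}\|A_{0,B}\|=o_P(\sqrt n)$. For $S$ this follows from $\E|s_i|^2<\infty$. For the Gaussian columns it follows from concentration of the norm and $\log\binom np=o(n)$. Thus $|\sigma[\nu]|\to0$. For independent draws from $\sigma$, the variables $\nu^Tm/|m|$ and $\nu^T\nu'$ are nonnegative, with means $|\sigma[\nu]|$ and $|\sigma[\nu]|^2$. Both therefore tend to zero in probability.

\paragraph{Step 2: concentration on the boundary.}
Take $F=e^{v^T(u-m)}$ with $|v|=1$ in \eqref{eq:div}, and multiply by $\one^T$. Using $\one^T\nu\ge1$, the Cauchy--Schwarz inequality and \eqref{eq:D}, we obtain $\sigma[F]\le Cn/|m|$. By Jensen's inequality, $\sigma|v^T(u-m)|\le C\log n$ uniformly in $v$.

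Put $e=(u-m)/|m|$. For independent draws, it follows that
\[
|e|^2-(n/|m|^2-1),\qquad e^Te',\qquad \nu^Te',\qquad \nu^Te=-\nu^Tm/|m|
\]
all tend to zero in probability. By Lemma \ref{lem:proj}, the law of $(w^T\nu,w^Te)$ under $\sigma$ is asymptotically $N(0,1)\otimes N(0,n/|m|^2-1)$.

\paragraph{Step 3: the endpoint densities.}
Let
\[
F_n(x)=\gamma\{u\in\mZ:|m|\lo(u)\le x\}=\gamma(\mC+\R_+w-xw/|m|).
\]
This function is log-concave. The line $u+bw$ enters $\mC$ through a facet with $w^T\nu>0$. A change of variables on each such facet gives
\[
F_n'(x)=\frac{\mP}{|m|}\exp\Big(x\xi-\frac{x^2|w|^2}{2|m|^2}\Big)\,
\sigma\big[(w^T\nu)_+\exp(x\,w^Te)\big].
\]
For fixed $x$, the last integrand has a bounded second moment over $(u,w)$, because $|e|\le1+C|u|/\sqrt n$. Step 2 and $|w|^2/n\to1$ therefore give
\begin{equation}\label{eq:dens}
\frac{|m|}{\mP}F_n'(x)=\frac1{\sqrt{2\pi}}\exp(x\xi-x^2/2)+o_P(1).
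\end{equation}
This holds uniformly on bounded sets, since the $\sigma$-integral is convex in $x$. The upper endpoint satisfies the same formula, with $(w^T\nu)_-$ in place of $(w^T\nu)_+$.

It remains to control the tails. Put $\varrho=F_n'(-K)/F_n'(0)$. Log-concavity gives $F_n(-K)\le\varrho F_n(0)$, so for $\varrho<1$,
\[
F_n(-K)\le\frac{\varrho}{1-\varrho}\int_{-K}^0F_n'(x)\,dx .
\]
By \eqref{eq:dens}, the left tail of $|m|\lo$ is negligible as $n\to\infty$ and then $K\to\infty$. By symmetry, so is the right tail of $|m|\up$. The order $\lo\le\up$ controls the other two tails.

Both scaled endpoints are thus asymptotically $N(\xi,1)$ under $P^*$. As they are ordered, their difference tends to zero. Also $\rho_n=\sup_b\{P^*(\lo\le b)-P^*(\up<b)\}\to0$, since the limiting distribution function is continuous. This proves the theorem for $\kappa=0$. \qed

\section{Proof of Theorem \ref{thm:law} when $\kappa>0$}\label{s:pos}

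Work on the event of Lemma \ref{lem:design}. By linear programming duality,
\[
T(u):=\max_\theta\min_i(u_i+a_i^T\theta)=\min\{\lambda^Tu:\lambda\ge0,\ A^T\lambda=0,\ \one^T\lambda=1\},
\]
and $\mZ=\{T\ge0\}$. Almost surely, any $p$ rows of $A$ are linearly independent. Every dual solution therefore has at least $p+1$ positive entries, and the maximizer $G^\circ(u)$ is unique.

For almost every $u$, the minimum over $i$ at $G^\circ$ is attained on a set $B$ of exactly $p+1$ indices. The set $B$ determines $\lambda$, and $(B,u_B)$ determines $(G^\circ,T)$. Under $P^*$, given $(B,u_B)$, the remaining $u_i$ are independent standard normal variables conditioned on $u_i+a_i^TG^\circ>T$.

\paragraph{Step 1: the polytope is small.}
Let $Q^+(u)=\{\theta:|(u+A\theta)_-|\le n^{1/4}\}$, a convex set that contains $Q(u)$. We claim that, for every $r_0\in(0,1)$,
\begin{equation}\label{eq:small}
P^*\Big(\sup_{\theta\in Q^+(u)}|\theta-G^\circ(u)|>r_0\Big)\to0\quad\text{in probability}.
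\end{equation}
Applying $D\ge0$ to the cone $\mZ$ gives $P^*(T\ge t)\le e^{-t\one^Tm'}\le e^{-ct\sqrt n}$. We may therefore condition on $(B,u_B)$ with $T\le n^{-1/4}$ and, by Lemma \ref{lem:design}(ii), $|G^\circ|\le C$.

Rescale $\lambda$ to unit length and fix $\epsilon$. By Lemma \ref{lem:design}(iv), there is a set $J\subset B$ of $\lfloor p-\epsilon n\rfloor$ indices on which $\lambda_i\ge c_\epsilon/\sqrt n$. Let $G^\circ+\delta\in Q^+(u)$ and $v=u+A(G^\circ+\delta)$. Then
\[
\sum_i\lambda_i|v_i|=\lambda^Tv+2\lambda^Tv_-\le T\sqrt n+2n^{1/4}\le3n^{1/4}.
\]
On $B$ we have $v_i=T+a_i^T\delta$, so $|A_J\delta|_1\le C_\epsilon n^{3/4}$. Let $\mathcal D$ be the set of all $\delta$ that satisfy this bound and have $|\delta|=r_0$. It depends only on $B$. Define
\[
H(\delta)=\sum_i\min\{1,(u_i+a_i^TG^\circ+a_i^T\delta)_-\}.
\]
If the event in \eqref{eq:small} occurs, convexity of $Q^+(u)$ gives some $\delta\in\mathcal D$ with $H(\delta)\le n^{3/4}$.

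For each $\delta\in\mathcal D$, at least $cn$ indices have $a_i^T\delta\le-cr_0$. As $|AG^\circ|\le C\sqrt n$, at least half of them also have $|a_i^TG^\circ|\le C'$. For each of these, the conditional probability that $u_i+a_i^TG^\circ\le cr_0/2$ is bounded away from zero. Hence $\E H(\delta)\ge c(r_0)n$, where $c(r_0)>0$ does not depend on $\epsilon$.

Write $\delta=\Pi\delta+A_J^+A_J\delta$. Here $\Pi$ projects onto $\ker A_J$, which has dimension at most $\epsilon n+1$, and $A_J^+$ is the pseudoinverse, so that $\|AA_J^+\|\le C/c_\epsilon$. Let $\varepsilon$ be a vector of independent random signs. Symmetrization and contraction \cite{LT} give
\begin{align*}
\E\sup_{\mathcal D}|H-\E H|&\le4\,\E\sup_{\mathcal D}|\varepsilon^TA\delta|
\le4\,\E|\Pi A^T\varepsilon|+4C_\epsilon n^{3/4}\,\E|(AA_J^+)^T\varepsilon|_\infty\\
&\le C\sqrt\epsilon\,n+C_\epsilon'n^{3/4}\sqrt{\log n}.
\end{align*}
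By Markov's inequality, the conditional probability of the event in \eqref{eq:small} is at most $C\sqrt\epsilon/c(r_0)+o(1)$. Letting $\epsilon\to0$ proves the claim.

\paragraph{Step 2: inner products concentrate.}
The law $P^*$ is a Gaussian restricted to a convex set, so its Poincar\'e constant is at most one \cite{Caffarelli}. Hence all but $2n^{-1/2}$ of its mass lies within distance $n^{1/4}$ of any set of mass at least $1/2$. If $u,u'\in\mZ$ and $|u-u'|\le n^{1/4}$, then $G^\circ(u')\in Q^+(u)$. By \eqref{eq:small}, $F(G^\circ)$ therefore concentrates at its median, uniformly over $1$-Lipschitz functions $F$. The fourth moment of $|G^\circ|$ is bounded, so the variance of $F(G^\circ)$ tends to zero uniformly as well.

Let $\beta^\circ$ be the last $k$ coordinates of $G^\circ$. Let $\bar\beta$ and $\Sigma$ be its mean and covariance under $P^*$, and put $q_n=|\bar\beta|^2$ and $\Delta_n=\tr\Sigma$. Both are bounded. We have shown that $\|\Sigma\|\to0$, and hence $\tr\Sigma^2\to0$. For independent draws it follows that
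\begin{equation}\label{eq:overlap}
|\beta^\circ-\bar\beta|^2-\Delta_n\to0,\qquad(\beta^\circ-\bar\beta)^T(\beta^{\circ\prime}-\bar\beta)\to0\quad\text{in probability}.
\end{equation}

\paragraph{Step 3: $\rho_n$ stays positive.}
Define $T_0$ as $T$, with $A_0$ in place of $A$, and let $\lambda_0(u)$ be a dual solution. Then $\{T_0\ge-t\}=\mC-t\one$. Since $\one^T\lambda_0=1$, Lemma \ref{lem:design}(iv) gives $|\lambda_0|\le C/\sqrt n$. If $u+bw\in\mC$, then $T_0(u)\ge-|b|\,|\lambda_0(u)^Tw|$.

Put $\mC_K=\mC+[-K,K]\,w/\sqrt n$ and average over $w$, given $A_0$. Using $\Lambda(t\one)\le t\,\one^Tm\le tn$ for $t\geq0$, we get
\[
\E\gamma(\mC_K)\le\E\gamma\big(\mC-CK|\zeta|\one/n\big)\le\gamma(\mC)\,\E e^{CK|\zeta|}.
\]
On the other hand, $\gamma(\mC_K)/\gamma(\mZ)\ge P^*(|G_p^\circ|\le K/\sqrt n)$. The $k\asymp n$ Gaussian columns are exchangeable, and $|G^\circ|$ has a bounded second moment under $P^*$. So for large $K$ this ratio exceeds $1/2$ with probability as close to one as we wish. Thus
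\[
1/\rho_n\le1/\Pl(0)=\gamma(\mZ)/\gamma(\mC)=O_P(1).
\]

\paragraph{Step 4: the shape of the interval.}
Multiplying $\Gamma$ by an independent uniformly distributed orthogonal matrix preserves its law. We may therefore take the contrast to be $\psi=g^T\beta/|g|$, where $g\sim N(0,I_k)$ is independent of $A$. The quantities $m$, $\xi$ and $\rho_n$ now refer to this contrast. Let
\[
\omega(u)=\E_g\max_{(\tau,\beta)\in Q(u)}g^T\beta
\]
be the Gaussian width of the projected polytope. For either sign, the variable $\max_{Q(u)}\pm g^T(\beta-\beta^\circ)$ has mean $\omega(u)$. Its variance is at most $\max_{Q(u)}|\theta-G^\circ|^2$, by the Gaussian Poincar\'e inequality. By \eqref{eq:small},
\[
|g|\lo,\ \ |g|\up\ =\ b_n+g^T(\beta^\circ-\bar\beta)\mp\omega(u)+o_P(1),\qquad b_n=g^T\bar\beta .
\]
By \eqref{eq:overlap} and Lemma \ref{lem:proj}, under $P^*$ the middle term is asymptotically $N(0,\Delta_n)$ and independent of $\omega(u)\in[0,\infty]$.

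Put $\varsigma_n=|g|/|m|$, which is bounded away from zero and infinity in probability. Pass to a subsequence on which the following converge jointly in law: the numbers $(q_n,\Delta_n,b_n,\varsigma_n,\xi,\rho_n)$, the conditional laws of $\omega$ and of $(|g|\lo,|g|\up)$ on the extended real line and plane, and the function $h\mapsto\Pl(h/|m|)$ on bounded sets. By Skorokhod's theorem we may treat the convergence as almost sure. Denote the limiting numbers by $(q,\Delta,b_\infty,\varsigma,\xi,\rho)$. Step 3 gives $\rho>0$. The limiting endpoints are
\begin{equation}\label{eq:shape}
b_\infty+\sqrt\Delta\,\zeta\mp\omega,
\end{equation}
with $\zeta$ and $\omega$ conditionally independent.

\paragraph{Step 5: identification of the limit.}
Let $J_\omega(x)=P(\omega\ge|x|)$ for the limiting conditional law. Compute the limit of $\Pl(x/|g|)$ once from \eqref{eq:shape} and once from Theorem \ref{thm:wilks}(iii). For almost every $x$,
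\[
\E_\zeta J_\omega(x-b_\infty-\sqrt\Delta\,\zeta)=\rho\exp\{-(x-\varsigma\xi)^2/(2\varsigma^2)\}.
\]
In particular $J_\omega$ is integrable, and its Fourier transform is
\[
\widehat J_\omega(t)=\sqrt{2\pi}\,\rho\varsigma\exp\{it(\varsigma\xi-b_\infty)-(\varsigma^2-\Delta)t^2/2\}.
\]
Since $J_\omega$ is even, $b_\infty=\varsigma\xi$. The Riemann--Lebesgue lemma gives $s:=\varsigma^2-\Delta>0$. Inversion and monotonicity then give
\[
J_\omega(x)=\frac{\rho\varsigma}{\sqrt s}\,e^{-x^2/(2s)},\qquad x\ne0 .
\]

We next exclude an atom of $\omega$ at zero. For $t\in(0,1)$ we have $Q(tu+(1-t)u')\supset tQ(u)+(1-t)Q(u')$, so $\omega$ is concave and nonnegative on $\mZ$. Thus $\{\omega\ge tx\}\supset t\{\omega\ge x\}+(1-t)\mZ$. Log-concavity of $P^*$ gives $P^*(\omega\ge tx)\ge P^*(\omega\ge x)^t$. Passing to the limit and letting $t\downarrow0$ shows that $J_\omega(0+)=1$. Therefore
\[
s=\rho^2\varsigma^2,\qquad\Delta=(1-\rho^2)\varsigma^2,\qquad\omega\overset{d}{=}\rho\varsigma R .
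\]
Dividing \eqref{eq:shape} by $\varsigma$ gives \eqref{eq:limit}. Every subsequence has a further subsequence of this kind, so the distance in the theorem tends to zero in probability. The same argument shows that
\begin{equation}\label{eq:center}
\text{the conditional law of $|m|G^\circ_p$ is asymptotically $N(\xi,1-\rho_n^2)$.}
\end{equation}

Finally, $\varsigma$ and $\rho$ are determined by $\Delta$ and the law of $\omega$. These two objects and $q$ are limits of functions of $A$ alone, and $g$ is independent of $A$. Hence, given $(q,\varsigma,\rho)$, the variable $\xi=b_\infty/\varsigma$ is $N(0,q/\varsigma^2)$. Since $\xi$ is standard normal, its second and fourth moments force $q/\varsigma^2=1$ almost surely. So $\xi$ is independent of $\rho$. \qed

\section{Proofs of the Corollaries and Proposition \ref{prop:power}}\label{s:cor}

\paragraph{Proof of Corollary \ref{cor:small}}
The selected value lies between $\lo$ and $\up$. After scaling by $|m|$, both are asymptotically $N(\xi,1)$. Finally, $\Phi(-\xi)$ is uniform. \qed

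\paragraph{Proof of Corollary \ref{cor:single}}
For any inverse function $G$,
\[
\frac1k\sum_{j>r}\min\{1,n(G_j-G_j^\circ)^2\}\le\min\Big\{1,\frac nk|G-G^\circ|^2\Big\}.
\]
By \eqref{eq:small}, the expectation of the right side tends to zero. Since $|m|\le\sqrt n$, for a uniformly chosen null coordinate the scaled EFDs under $G$ and $G^\circ$ merge. Statement \eqref{eq:center} holds equally for each such coordinate, by symmetry. Along any subsequence on which $\rho_n$ converges in law to $\rho$, the average rejection probability therefore tends to
\[
P\big(|\xi|>\Phi^{-1}(1-\alpha/2)\sqrt{1-\rho^2}\big).
\]
This exceeds $\alpha$, because $\rho>0$ almost surely and $\rho$ is independent of $\xi$. \qed

\paragraph{Proof of Corollary \ref{cor:arcsine}}
By Theorem \ref{thm:law}, $|m|\tilde\psi$ is asymptotically distributed as $\xi+\sqrt{1-\rho_n^2}\,\zeta+\rho_nRV$. For $V=\cos(\pi U)$, the product $RV$ is standard normal, by polar coordinates. This gives $N(\xi,1)$ whatever the value of $\rho_n$.

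Conversely, let $\kappa>0$ and suppose that the limit is $N(\xi,1)$. In a subsequential limit $\rho>0$, and dividing characteristic functions shows that $RV$ is standard normal. Then $\E V^j=\E\zeta^j/\E R^j$ for all $j$. These moments determine the law of the bounded variable $V$. \qed

\paragraph{Proof of Proposition \ref{prop:power}}
Put $\ell_i=(\pi'/\pi)(y_is_i^T\tau^*)>0$. The one-parameter model is locally asymptotically normal, with score $\ell^Tw/\sqrt n$ and information $\E\ell_i^2<\infty$. By contiguity, $C_n=\Phi(-\xi)+o_P(1)$ under $P_h$. Under $P_0$ and given $A_0$, the score and $\xi$ are jointly normal with covariance
\[
\upsilon_n=\frac{\ell^Tm}{\sqrt n\,|m|}\ge\frac{\ell^Tm}{n}.
\]

We bound $\upsilon_n$ below. By \eqref{eq:D}, $-\log\gamma(\mC)\ge\Lambda(m)\ge|m|^2/2\ge cn$ w.h.p. Since $\mC\supset\R^n_+$,
\[
t\,\one^Tm\ge\Lambda(t\one)\ge n\log\Phi(t)+cn .
\]
A large fixed $t$ gives $\one^Tm\ge c'n$. Using $m\ge0$ and $|m|\le\sqrt n$, we obtain, for a small fixed $\epsilon$ and w.h.p.,
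\[
\ell^Tm\ge\epsilon\Big(\one^Tm-\sqrt{n\,\#\{i:\ell_i<\epsilon\}}\Big)\ge c_0n .
\]
By Le Cam's third lemma, every subsequential limit law of $\xi$ under $P_h$ is a mixture of laws $N(h\upsilon,1)$ with $\upsilon\ge c_0$. The bound follows. \qed

\end{document}
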